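# Submodularity Gaps for Steiner Tree on Random Regular Graphs and Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** On every $n$-point metric, the cost of an optimal Steiner tree, viewed as a function of the terminal set, is within a factor $O(\log n)$ of a submodular function obtained from random tree embeddings. Böhm, Byrka, Lewandowski and Marcinkowski showed that this factor is tight in the worst case. We ask whether tree embeddings give the best submodular approximation on each individual metric.

They do not. On a random regular graph every mixture of trees, and even every coverage function, loses a factor $\Omega(\log n)$. We construct a polynomial-time computable submodular function that loses only $O(\log\log n)$, and we prove a matching lower bound on every bounded-degree expander. This lower bound has no online counterpart: we show that greedy online Steiner Tree is $O(1)$-competitive on random regular graphs. A related argument shows that on the planar grid the best submodular approximation loses $\Theta(\log n)$.

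## 1 Introduction

The *submodularity gap* of a cost function is the smallest factor within which a submodular function approximates it. Böhm, Byrka, Lewandowski and Marcinkowski [5] proved that the worst-case gap of Steiner Tree is $\Theta(\log n)$.

We study the gap of one fixed graph. The upper bound in [5] averages the Steiner tree cost over a random tree embedding. Our question is: can a submodular function do substantially better than every mixture of trees on the same graph?

### 1.1 Motivation

A submodular proxy lets one apply algorithms designed for submodular costs to network design, and the quality of the proxy enters the final guarantee. If trees were always the best proxies, the submodularity gap would offer nothing beyond the theory of tree embeddings.

Expanders are the natural test case, because they are the standard hard instances for those embeddings. We show that a typical expander has a proxy that is exponentially better than any mixture of trees.

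### 1.2 Formal statement

**Steiner Tree.** Let $G=(V,E)$ be a connected graph with $n$ vertices, unit edge lengths and a root $r$. For $S\subseteq V$, let $c(S)$ be the minimum length of a tree containing $S\cup\{r\}$. Doubling a tree gives a closed walk through its vertices. Hence, if $|A|\ge2$ and the pairwise distances in $A$ are at least $t$, then

$$\text{every tree containing $A$ has length at least } t|A|/2. \tag{1}$$

**Submodularity gap.** A function $f\colon 2^V\to\mathbb R$ is *submodular* if $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B$. It *$\lambda$-approximates* $c$ if $c(S)\le f(S)\le\lambda c(S)$ for all $S$. The gap $SG(G)$ is the least $\lambda$ achieved by a submodular function.

**Coverage functions.** These are the submodular functions of the form $f(S)=\sum_{A\subseteq V}w_A\mathbf 1[A\cap S\ne\emptyset]$ with $w_A\ge0$. The Steiner tree cost in a rooted weighted tree has this form, since an edge is paid for exactly when $S$ meets the subtree below it. So does every mixture of such costs.

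**Expanders.** For a $d$-regular graph with adjacency matrix $A_G$, let $P=(I+A_G/d)/2$ be the matrix of the lazy random walk. The graph is a *$(d,\theta)$-expander*, where $0<\theta<1$, if the second eigenvalue of $P$ is at most $\theta$. In that case, for all $A,B\subseteq V$ and integers $s\ge0$,

$$\Bigl|\mathbf 1_A^{\mathsf T}P^s\mathbf 1_B-\frac{|A||B|}{n}\Bigr|\le\theta^s\sqrt{|A||B|}. \tag{2}$$

In particular, the diameter is $O(\log n)$.

**Random regular graphs.** We fix $d\ge3$, choose a uniformly random simple $d$-regular graph on $\{1,\dots,n\}$, and take $r=1$. By Friedman's theorem [10], for every $\varepsilon>0$ the second eigenvalue of $A_G$ is at most $2\sqrt{d-1}+\varepsilon$ with probability $1-o(1)$. The graph is then a $(d,\theta)$-expander with $\theta$ depending only on $d$.

Logarithms are binary and $n$ is sufficiently large. Hidden constants depend only on $d$, $\theta$ and the sparsity constant $K$ of Section 3.

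### 1.3 Relation with tree embeddings and online algorithms

The $O(\log n)$ proxy rests on the embedding of Fakcharoenphol, Rao and Talwar [9], and it was also observed by Gupta, Nagarajan and Ravi [12]. Bhalgat, Chakrabarty and Khanna [4] used random walks to show that distributions over trees, or over systems of paths to the root, lose $\Omega(\log n)$ on Ramanujan graphs. We know of no earlier $o(\log n)$ submodular approximation on a family of bounded-degree expanders.

Submodular functions can be polynomially far from coverage functions; see Devanur et al. [8]. The examples there are the matroids that Balcan and Harvey [3] built from expanders. Bryant and Tupper [7] compare the two classes in the language of diversities. We show that the difference matters for the Steiner tree cost itself.

The Steiner Tree lower bound of [5] uses the online instances of Imase and Waxman [14]. Its authors suggest looking for implications in the other direction, from the gap to the competitive ratio. In the Euclidean plane, Alon and Azar [1] proved an online lower bound of $\Omega(\log n/\log\log n)$, and Jia et al. [15] deduced the same bound for universal Steiner trees.

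### 1.4 Our results

Our main result determines the gap of a random regular graph.

**Theorem 1.** *With probability $1-o(1)$, a random $d$-regular graph has $SG(G)=\Theta(\log\log n)$. The upper bound is attained by a monotone submodular function that can be evaluated in polynomial time. The lower bound holds on every $(d,\theta)$-expander.*

No mixture of trees comes close. We show this by extending the random walk argument of [4] to all coverage functions.

**Theorem 2.** *If a coverage function $\lambda$-approximates $c$ on a $(d,\theta)$-expander, then $\lambda=\Omega(\log n)$.*

The shortest closed walk through $S\cup\{r\}$ has length between $c(S)$ and $2c(S)$, which gives the following.

**Corollary 3.** *Theorems 1 and 2 also hold for rooted Subset TSP.*

The grid turns out to be much further from submodular than a random graph.

**Theorem 4.** *For $N$ a power of two and $n=N^2$, the $N\times N$ grid has submodularity gap $\Theta(\log n)$. The same holds with Euclidean distances.*

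Finally, the lower bound of Theorem 1 does not transfer to online algorithms.

**Theorem 5.** *With probability $1-o(1)$, on a random $d$-regular graph the greedy algorithm for online Steiner Tree is $O(1)$-competitive on all request sequences.*

Thus, on one graph, the competitive ratio is $\Theta(1)$, the submodularity gap is $\Theta(\log\log n)$, and the best mixture of trees loses $\Theta(\log n)$.

Our upper bound borrows three ideas. Minimising "vertices minus a multiple of edges" over supersets comes from Hrushovski's predimension construction [13]. Truncating a function that behaves well only on small sets is in the spirit of [3]. The local sparsity of random graphs has been used for metric embeddings of small subsets [2]. Our lower bound on expanders uses the standard second moment method for planted structures.

## 2 Submodularity Gap for Expanders

Let $G$ be a $(d,\theta)$-expander. We compare two kinds of terminal sets. The trace of a random walk is cheap, since it is already connected. An independent random sample is expensive.

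**Notation.** Let $R_q$ contain each vertex independently with probability $q$. We write $f(v\mid A)=f(A\cup\{v\})-f(A)$. All walks are lazy and start at a uniformly random vertex.

**Lemma 6.** *If $n^{-1/2}\le q\le 1/(2d^2)$, then $\mathbb E\,c(R_q)=\Omega(qn\log(1/q))$.*

*Proof.* Let $t$ be the largest integer with $qd^{t+1}\le1/2$, so $t=\Omega(\log(1/q))$. A ball of radius $t$ has at most $d^{t+1}$ vertices. Hence, in expectation, at least $qn/2$ vertices of $R_q$ have no other vertex of $R_q$ within distance $t$. By (1), $\mathbb E\,c(R_q)\ge\frac t2(qn/2-1)$. ∎

### 2.1 Estimating the bound

Suppose that a submodular function $f$ $\lambda$-approximates $c$. We may assume $\lambda\le\log n$. We may also assume that $f$ is monotone, because $S\mapsto\min_{T\supseteq S}f(T)$ is monotone, submodular, and lies between $c$ and $f$. Then $f(v\mid A)$ is nonincreasing in $A$, and

$$0\le f(v\mid A)\le f(\{v\})\le\Lambda:=\lambda\operatorname{diam}(G)=O(\log^2n).$$

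Take a walk $X_0,\dots,X_N$, where $N$ is a power of two with $\log^2n\le N<2\log^2n$. Call a power of two $s$ a *scale* if

$$\sqrt{\log n}\le s\le\frac{\log n}{\log(1/\theta)}.$$

There are $\Omega(\log\log n)$ scales, and each satisfies $1/n\le\theta^s\le2^{-\Omega(\sqrt{\log n})}$.

We show that when the walk is sampled every $s$ steps, each sampled point has a large marginal cost, even given all the others.

**Lemma 7.** *Let $s$ be a scale, let $i\in[0,N]$ be a multiple of $s$, and let $Y=\{X_j: s\text{ divides }j,\ j\ne i\}$. Then $\mathbb E\,f(X_i\mid Y)=\Omega(s)$.*

*Proof.* Put $p=\theta^{s/2}$ and $q=\theta^{s/4}$. Take $R=R_p$ and $R'=R_q$ independent of each other and of the walk.

We first bound the marginal cost over $R$. Monotonicity and submodularity give

$$c(R')\le f(R\cup R')\le\Lambda|R|+\sum_{v\in R'}f(v\mid R).$$

Take expectations, apply Lemma 6 and divide by $qn$. Since $\Lambda p/q=o(1)$, we get

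$$\frac1n\sum_{v\in V}\mathbb E\,f(v\mid R)=\Omega(s). \tag{3}$$

Next we show that adding $Y$ to $R$ barely changes its distribution. Condition on $X_i=v$. The law of $R\cup Y$ has density

$$D(A)=\mathbb E_Y\bigl[\mathbf 1[Y\subseteq A]\,p^{-|Y|}\bigr]$$

with respect to the law of $R$. If $Y'$ is an independent copy of $Y$ under the same conditioning, then $\mathbb E\,D(R)^2=\mathbb E\,p^{-|Y\cap Y'|}$.

Fix $Y$, and reveal the at most $N$ points of $Y'$ outwards from time $i$, first forwards and then backwards. The walk is reversible, so each point is obtained from an already known point by one step of $P^s$. By (2), it lands in $Y$ with conditional probability at most $N(\theta^s+1/n)\le2N\theta^s$. Therefore

$$\mathbb E\,D(R)^2\le(1+2N\theta^s/p)^N\le\exp\bigl(2N^2\theta^{s/2}\bigr).$$

Since $\mathbb E\,D(R)=1$, Cauchy–Schwarz gives $\mathbb E|D(R)-1|\le2^{-\Omega(\sqrt{\log n})}$. Still conditioning on $X_i=v$, we obtain

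$$\mathbb E\,f(v\mid Y)\ge\mathbb E\,f(v\mid R\cup Y)=\mathbb E\bigl[D(R)f(v\mid R)\bigr]\ge\mathbb E\,f(v\mid R)-\Lambda\,2^{-\Omega(\sqrt{\log n})}.$$

The last term is $o(1)$, uniformly in $v$. As $X_i$ is uniform, averaging over $v$ and using (3) completes the proof. ∎

Let $W_s=\{X_j:s\text{ divides }j\}$. For a scale $s$, build $W_s$ from $W_{2s}$ by adding the $N/(2s)$ remaining points one at a time. Each point is added to a subset of its set $Y$ from Lemma 7, so

$$\mathbb E\,f(W_s)-\mathbb E\,f(W_{2s})\ge\frac N{2s}\cdot\Omega(s)=\Omega(N).$$

Summing over the scales and using monotonicity gives $\mathbb E\,f(W_1)=\Omega(N\log\log n)$. On the other hand, $c(W_1)\le N+\operatorname{diam}(G)\le2N$. Hence $\lambda=\Omega(\log\log n)$, which is the lower bound of Theorem 1.

### 2.2 Estimating the bound for coverage functions

A coverage function charges a walk at least a constant fraction of what it charges an independent sample of the same size.

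*Proof of Theorem 2.* Let $N=\lceil\sqrt n\rceil$, let $W=\{X_1,\dots,X_N\}$ be the trace of a walk, and let $R=R_{N/n}$. Fix a nonempty $A\subseteq V$. Put $\mu=N|A|/n$, and let $\nu$ be the number of visits of the walk to $A$.

We have $\mathbb E\nu=\mu$, and (2) gives $\mathbb E\nu^2\le\mu^2+2\mu/(1-\theta)$. Thus

$$\Pr[W\cap A\ne\emptyset]\ge\frac{(\mathbb E\nu)^2}{\mathbb E\nu^2}\ge\frac{1-\theta}3\min\{1,\mu\}\ge\frac{1-\theta}3\Pr[R\cap A\ne\emptyset].$$

Summing with the weights $w_A$ of the coverage function $f$, we get

$$\mathbb E\,c(R)\le\mathbb E\,f(R)\le\frac3{1-\theta}\,\mathbb E\,f(W)=O(\lambda N).$$

By Lemma 6, the left side is $\Omega(N\log n)$. ∎

## 3 Attaining the $O(\log\log n)$ Bound on Random Regular Graphs

We build one submodular function for each of $O(\log\log n)$ values of a parameter $L$. It estimates the cost of covering the terminals by a forest, where every component that misses the root costs an extra $L$. The proxy is a constant multiple of the sum of these functions.

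**Notation.** For a subgraph $H$, let $|H|$ be its number of *non-root* vertices, and let $\operatorname{ex}(H)=|E(H)|-|H|$ be its *excess*. A tree containing the root has excess $0$. For a positive integer $K$, call $G$ *$K$-sparse* if every subgraph with $|H|\ge1$ satisfies

$$\operatorname{ex}(H)\le\frac{K|H|}{\log(n/|H|)}. \tag{4}$$

### 3.1 Properties of the graph

The first lemma is a standard first moment calculation, adjusted for the root.

**Lemma 8.** *With probability $1-o(1)$, a random $d$-regular graph is $K$-sparse for $K=4d+8$.*

*Proof.* If $|H|>n/4$, then (4) follows from $|E(H)|\le d|H|$. For smaller subgraphs we use the pairing model [6], in which each vertex has $d$ points and the $dn$ points are matched uniformly at random. The result is simple with probability bounded away from zero, and it is uniform conditioned on being simple. So it suffices to show that the failure probability in this model is $o(1)$.

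Fix $1\le m\le n/4$. Let $x$ be the least integer exceeding $Km/\log(n/m)$, and put $k=m+x$. A violation with $|H|=m$ requires $m$ non-root vertices such that, among the at most $2dm$ points belonging to them and to $r$, some $2k$ points are matched to each other. For given points this has probability

$$\prod_{i=0}^{k-1}\frac{2k-2i-1}{dn-2i-1}\le\Bigl(\frac{2k}{dn}\Bigr)^k\le\Bigl(\frac{2m}n\Bigr)^k.$$

Since $2m/n\le(m/n)^{1/2}$, the probability of a violation with $|H|=m$ is at most

$$\Bigl(\frac{en}m\Bigr)^m2^{2dm}\Bigl(\frac{2m}n\Bigr)^{m+x}\le2^{(2d+3)m}\Bigl(\frac mn\Bigr)^{x/2}.$$

By the choice of $x$ and $K$, this is at most $2^{-m}$. For each fixed $m$ it also tends to zero, because $x\ge1$. The sum over $m$ is therefore $o(1)$. ∎

For the rest of this section, $G$ is any $K$-sparse $(d,\theta)$-expander. Expansion bounds the cost of joining scattered vertices.

**Lemma 9.** *There is a constant $C_1$ with the following property. Let $v_1,\dots,v_j$ be vertices, and let $\rho_i$ be the distance from $v_i$ to $\{r,v_1,\dots,v_{i-1}\}$. Then for every $x\ge1$,*

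$$\sum_i\rho_i\le C_1\bigl(jx+n2^{-x}\bigr).$$

*Proof.* A walk of $t$ steps stays in the ball of radius $t$ around its start. By (2), every such ball therefore has at least $1/(\theta^t+1/n)$ vertices.

Let $n_t$ be the number of indices with $\rho_i>2t$. The balls of radius $t$ around these $v_i$ and around $r$ are disjoint, so $n_t\le n\theta^t$. For $t_0=\lceil x/\log(1/\theta)\rceil$ we get

$$\sum_i\rho_i\le2\sum_{t\ge0}n_t\le2jt_0+\frac{2n\theta^{t_0}}{1-\theta}=O(jx+n2^{-x}).\qquad∎$$

Sparsity bounds how much a subgraph can grow by short paths. An *$\ell$-link* of $H$ is a path of at most $\ell$ edges with both ends in $H$. The ends may coincide, in which case the link is a cycle.

**Lemma 10.** *Let $\ell\ge1$ and $m>0$ satisfy $4m+\ell\le n2^{-2K\ell}$. Let $H_0$ contain $r$, with $|H_0|\le m$ and $\operatorname{ex}(H_0)\ge-m/\ell$. If each $H_i$ is the union of $H_{i-1}$ and an $\ell$-link of $H_{i-1}$, then $|H_i|\le4m$ for all $i$.*

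*Proof.* A link that adds $a\ge1$ vertices has $a<\ell$ and adds at least $a+1$ edges. A link that adds no vertices cannot decrease the excess. Hence $\operatorname{ex}(H_i)\ge(|H_i|-2m)/\ell$.

At the first $i$ with $|H_i|>4m$, this exceeds $|H_i|/(2\ell)$. But $|H_i|\le4m+\ell$, so (4) gives $\operatorname{ex}(H_i)\le|H_i|/(2\ell)$, a contradiction. ∎

Finally, we remove short cycles. Put $g=\lfloor\log n/(12K)\rfloor$, and obtain $G'$ by deleting one edge from every cycle of $G$ of length at most $g$. Every cycle of $G'$ is longer than $g$.

**Lemma 11.** *A tree in $G$ that contains $r$ and has $m$ edges uses at most $2m/g$ deleted edges.*

*Proof.* Suppose that a cycle of length at most $g$ lies within distance $g$ of the root, or of another such cycle. The union with a shortest connecting path is a subgraph with $|H|\le3g$ and $\operatorname{ex}(H)\ge1$. This contradicts (4), because $3Kg/\log(n/(3g))<1$.

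So the deleted edges are at distance more than $g$ from each other and from $r$. Now apply (1). ∎

### 3.2 Constructing the proxy

Let $\mathcal L$ be the set of powers of two in $[1,g/2]$. For $L\in\mathcal L$, put

$$M_L=n2^{-12KL},\qquad t_L=M_L/50.$$

Note that $M_L\ge\sqrt n$. For $U\subseteq V\setminus\{r\}$, let $H_U$ be the subgraph of $G'$ induced by $U\cup\{r\}$. Let $e(U)$ be its number of edges, and let $j(U)$ be its number of components not containing $r$. Define

$$\delta_L(U)=L|U|-(L-1)\,e(U).$$

The number of induced edges is supermodular, so $\delta_L$ is submodular. If $H_U$ is a forest, then $\delta_L(U)=e(U)+Lj(U)$, which is the cost we want to estimate. In general, each independent cycle earns an unwanted refund of $L$. The next lemma shows that on small sets these refunds lose only a constant factor.

**Lemma 12.** *If $|U|\le M_L$, then $\delta_L(U)\ge\frac12\bigl(|U|+Lj(U)\bigr)$.*

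*Proof.* Both sides are additive over the components of $H_U$. Let $W$ be the set of non-root vertices of one component. By (4), every set $W$ of at most $M_L$ non-root vertices satisfies

$$e(W)\le\Bigl(1+\frac1{12L}\Bigr)|W|. \tag{5}$$

Thus $\delta_L(W)\ge\frac{11}{12}|W|$, which suffices for the root component. It also suffices for a non-root component containing a cycle, because then $|W|>g\ge2L$. Any other component is a tree, and then $\delta_L(W)=|W|+L-1\ge\frac12(|W|+L)$. ∎

Call $U$ *feasible* for $S$ if $S\setminus\{r\}\subseteq U\subseteq V\setminus\{r\}$ and $|U|\le M_L$. Define

$$f_L(S)=\min\bigl(\{t_L\}\cup\{\delta_L(U):U\text{ is feasible for }S\}\bigr).$$

When $f_L(S)<t_L$, we call a feasible set attaining the minimum a *witness* for $S$. By Lemma 12, a witness satisfies

$$|U|+Lj(U)\le2f_L(S)<2t_L. \tag{6}$$

**Lemma 13.** *The function $f_L$ is nonnegative, monotone and submodular, and $f_L\le2c$.*

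*Proof.* Nonnegativity follows from Lemma 12. Enlarging $S$ only removes feasible sets, which gives monotonicity.

Take $A,B\subseteq V$. If $f_L(A)=t_L$, then $f_L(A\cup B)\le f_L(A)$ and $f_L(A\cap B)\le f_L(B)$, so the submodular inequality holds. The case $f_L(B)=t_L$ is symmetric. Otherwise, take witnesses $U_A$ and $U_B$. By (6), $|U_A\cup U_B|\le4t_L\le M_L$. So their union is feasible for $A\cup B$ and their intersection is feasible for $A\cap B$. Hence

$$f_L(A)+f_L(B)\ge\delta_L(U_A\cup U_B)+\delta_L(U_A\cap U_B)\ge f_L(A\cup B)+f_L(A\cap B).$$

For the last claim, let $U$ be the set of non-root vertices of an optimal tree for $S$, and put $m=|U|=c(S)$. If $m>M_L$, then $f_L(S)\le t_L\le m$. Otherwise $U$ is feasible, and Lemma 11 gives $e(U)\ge m-2m/g$. Therefore $\delta_L(U)\le m+2mL/g\le2m$. ∎

**Lemma 14.** *There is a constant $C_2$ such that $c(S)\le C_2\sum_{L\in\mathcal L}f_L(S)$ for all $S$.*

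*Proof.* If $f_1(S)=t_1$, we are done, since $t_1=\Omega(n)$ and $c(S)\le n$. Otherwise, let $L$ be the largest element of $\mathcal L$ with $f_L(S)<t_L$, and let $U$ be a witness. A spanning forest of $H_U$ has at most $|U|$ edges. It remains to connect its $j(U)$ non-root components to the root.

If $L=\max\mathcal L$, then $L=\Omega(\log n)$, so each component reaches $r$ by a path of length $O(L)$. By (6), $c(S)=O(|U|+Lj(U))=O(f_L(S))$.

Otherwise $2L\in\mathcal L$ and $f_{2L}(S)=t_{2L}=n2^{-24KL}/50$. Choose one vertex in each non-root component and apply Lemma 9 with $x=24KL$. Together with (6), this gives

$$c(S)\le|U|+C_1\bigl(24KL\,j(U)+50f_{2L}(S)\bigr)=O\bigl(f_L(S)+f_{2L}(S)\bigr).\qquad∎$$

The function $f=C_2\sum_{L\in\mathcal L}f_L$ is thus monotone and submodular, and

$$c\le f\le2C_2|\mathcal L|\,c=O(\log\log n)\cdot c.$$

### 3.3 Evaluating the proxy

The size constraint on $U$ prevents a direct use of submodular minimisation. We avoid it by first finding a small set that contains a witness.

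**Lemma 15.** *Given $S$, the value $f_L(S)$ can be computed in polynomial time.*

*Proof.* The cycles of length at most $g$ are disjoint, so $G'$ can be found by shortest path computations. Start with $Z=S\cup\{r\}$. While two distinct edges of $G'$ leaving $Z$ have their outer ends joined in $G'-Z$ by a path of at most $4L$ edges (possibly none), add that path to $Z$. When this stops, put $Z_0=Z\setminus\{r\}$.

If $|Z_0|>M_L$, output $t_L$. Otherwise, output the smaller of $t_L$ and

$$\min\{\delta_L(U):S\setminus\{r\}\subseteq U\subseteq Z_0\}.$$

This is an unconstrained submodular minimisation over subsets of $Z_0\setminus S$, so it takes polynomial time [11]. The output always lies between $f_L(S)$ and $t_L$. We may therefore assume that $S$ has a witness $U$.

Every step of the loop adds the vertices of a $6L$-link. Apply Lemma 10 with $H_0=H_U$, $\ell=6L$ and $m=12t_L$. By (6), we have $|H_0|\le m$ and $\operatorname{ex}(H_0)\ge-j(U)\ge-m/\ell$. Also $48t_L+6L\le M_L$, because $M_L\ge\sqrt n$. The lemma gives $|Z_0|\le48t_L\le M_L$.

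We claim that $\delta_L(Z_0\cup U)\ge\delta_L(Z_0)$. Let $W$ be a component of $G'[U\setminus Z]$, with $b$ internal edges and $a$ edges to $Z$ in $G'$. It contributes $L|W|-(L-1)(a+b)$ to the difference, so it suffices to show that $a+b\le(1+1/L)|W|$.

If $W$ is a tree and $a\le1$, then $a+b\le|W|$. In the other cases we have $a\le|W|/(2L)$, which suffices by (5):

- If $a\le1$ and $W$ contains a cycle, then $|W|>g\ge2L$.
- If $a\ge2$, the stopping rule implies that the outer ends of the $a$ edges are more than $4L$ apart in $G'[W]$. Applying (1) to a spanning tree of this graph gives $|W|\ge2La$.

The claim and submodularity give $\delta_L(U\cap Z_0)\le\delta_L(U)$. The algorithm's minimum ranges over $U\cap Z_0$ as well, so it outputs $f_L(S)$. ∎

Together with Lemma 8 and Friedman's theorem, this completes the proof of Theorem 1.

## 4 Submodularity Gap for the Grid

We follow the plan of Section 2. Rows and columns replace the random walk, and randomly shifted sublattices replace the random samples.

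Let $V=\{0,\dots,N-1\}^2$ with $N=2^h$, and take any root. We use only inequality (1) and two cost bounds: a single point costs at most $2N$, and a row or column costs at most $3N$. All three hold for both grid and Euclidean distances.

**Notation.** Choose $a,b,x,y\in\{0,\dots,N-1\}$ independently and uniformly. For a power of two $s\le N$, let $A_s$ and $B_s$ be the residue classes of $a$ and $b$ modulo $s$ in $\{0,\dots,N-1\}$. For a submodular $f$ that $\lambda$-approximates $c$, put

$$F(s)=\mathbb E\,f(A_s\times B_s),\qquad\varphi(s)=\mathbb E\,f(A_s\times\{y\}),\qquad\psi(s)=\mathbb E\,f(\{x\}\times B_s).$$

### 4.1 Estimating the bound

Fix $s\le N/2$. Pass from $A_{2s}\times B_{2s}$ to $A_s\times B_{2s}$ one row at a time. Just before row $z$ is added, the current set meets $A_s\times\{z\}$ in exactly $A_{2s}\times\{z\}$. By submodularity, $f$ increases by at most $f(A_s\times\{z\})-f(A_{2s}\times\{z\})$.

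Then pass to $A_s\times B_s$ one column at a time in the same way. Each row is used with probability $1/(2s)$, independently of $a$. Each column is used with probability $1/s$, independently of $b$. Therefore

$$F(s)-F(2s)\le\frac N{2s}\bigl(\varphi(s)-\varphi(2s)\bigr)+\frac Ns\bigl(\psi(s)-\psi(2s)\bigr).$$

Multiply by $s$ and sum over $s=1,2,4,\dots,N/2$. The right side telescopes, and $f\ge0$, so

$$\sum_ss\bigl(F(s)-F(2s)\bigr)\le\frac N2\varphi(1)+N\psi(1)\le\frac92\lambda N^2.$$

For $s\le N/2$, inequality (1) gives $F(s)\ge\frac s2(N/s)^2$. Also $F(N)\le2\lambda N$. Rearranging the left side, we get

$$\sum_ss\bigl(F(s)-F(2s)\bigr)\ge\sum_s\frac s2F(s)-\frac N2F(N)\ge\frac{hN^2}4-\lambda N^2.$$

Hence $\lambda\ge h/22=(\log n)/44$. The $O(\log n)$ upper bound for all $n$-point metrics [5, 12] completes the proof of Theorem 4.

## 5 Online Steiner Tree

The greedy algorithm starts with the tree $\{r\}$ and joins each arriving terminal to the nearest vertex of its current tree by a shortest path. Theorem 5 follows from Lemma 8, Friedman's theorem and the next lemma.

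**Lemma 16.** *The greedy algorithm is $O(1)$-competitive on every $K$-sparse $(d,\theta)$-expander.*

*Proof.* Let $T$ be an optimal tree for the final terminal set, with $k\ge1$ edges, and put $x=\log(n/k)$. Let $C=1+C_1(16K+1)$. Greedy never pays more than $n=2^xk$, so we may assume that $x$ exceeds a suitable constant. In particular, we assume $x\ge4K$ and $4C+x\le2^{x/2}$. Put $\ell=\lfloor x/(4K)\rfloor\ge x/(8K)$.

Call a greedy path *long* if it has more than $\ell$ edges. The terminals served by long paths are more than $\ell$ away from each other and from $r$. By (1), there are at most $2k/\ell\le16Kk/x$ of them. Each pays at most its distance to the set consisting of $r$ and the earlier such terminals. By Lemma 9, the long paths have total length at most $C_1(16K+1)k$.

Let $H_0$ be the union of $T$ and all long paths. It is connected and contains $r$, so $\operatorname{ex}(H_0)\ge0$. Moreover, $|H_0|\le Ck$. Add the remaining greedy paths in the order in which they were bought. Each is an $\ell$-link, since it joins a terminal to the root or to a vertex of an earlier path. Finally,

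$$4Ck+\ell\le(4C+x)k\le2^{x/2}k=n2^{-x/2}\le n2^{-2K\ell}.$$

Lemma 10 with $m=Ck$ shows that the greedy tree has at most $4Ck$ non-root vertices, and hence at most $4Ck$ edges. ∎

## 6 Concluding remarks

Submodular proxies for Steiner Tree can be exponentially better than mixtures of trees, and this happens on almost all regular graphs of a fixed degree. Our upper bound uses sparsity as well as expansion. We do not know whether it holds on every bounded-degree expander.

Our lower bounds on the gap use a fresh random set of terminals at each scale, and they never arrange these sets into one request sequence. Theorem 5 shows that on random regular graphs no such arrangement could give a superconstant online lower bound.

It remains open whether the separation can be larger. Is there a family of metrics with bounded submodularity gap on which the best mixture of trees loses an unbounded factor? Or does a gap of $\lambda$ always yield a mixture of trees that loses only $2^{O(\lambda)}$? By Theorems 1 and 2, such a bound would be best possible.
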